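# Optimal Ruin and Rescue of Collaborating Business Lines under Model Uncertainty and Costly Capital Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurer whose business lines have diffusion reserves, buy cheap proportional reinsurance, pay dividends, and exchange capital at a proportional cost. Each line has its own ambiguity aversion, under the value-scaled penalty of Boonen, Dela Vega and Garces (2026). That criterion refers to its own value function, and we work with a solution given by a max–min formula over bounded distortions. Since all risk can be ceded, ruin (the exhaustion of all reserves) is always avoidable. We show that it can nevertheless be optimal.

For two lines and any positive round-trip cost, we determine a threshold $\delta_c$ for the discount rate, strictly below the threshold $\bar\delta$ for immediate liquidation. From positive initial reserves, no optimal strategy is ever ruined if $\delta<\delta_c$. If $\delta_c<\delta<\bar\delta$, every optimal strategy operates the business and is then ruined, at a time with an exponential tail. In this range, a failing line is rescued if an explicit index exceeds one and abandoned if it is below one. The failure of an abandoned line ends both lines at once. For any number of lines, we obtain an explicit range of survival and, when every transfer is costly, an explicit range of certain ruin.

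## 1. Introduction

In the dividend problem of de Finetti (1957), an insurer maximizes its expected discounted payouts, and the optimal barrier strategy eventually ruins it. Reinsurance changes this conclusion. When proportional reinsurance carries the insurer's own loading, Højgaard and Taksar (1999) show that the optimal retention is proportional to the reserve near zero, so the reserve never reaches zero. When new equity is available at a cost, Løkka and Zervos (2008) show that the insurer either always recapitalizes or never does.

An insurer with several lines can also support one line with the capital of another. Such collaboration is studied by Albrecher et al. (2017), Gu et al. (2018), Grandits (2019), and Boonen et al. (2025). If capital can be moved at will and at no cost, only the aggregate reserve matters. With transfer costs, which Gu et al. (2018) consider without reinsurance or ambiguity, the problem remains multidimensional.

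Model uncertainty enters the single-line dividend problem in Feng et al. (2021), Chakraborty et al. (2023), and Chen et al. (2024). Boonen et al. (2026) treat two collaborating lines, using the penalty of Maenhout (2004) with an ambiguity parameter $\beta_i$ for each line. They find that immediate liquidation is optimal exactly when

$$\delta\ge\bar\delta:=\sum_i\frac{\mu_i^2}{2\beta_i\sigma_i^2}.$$

Below this threshold their retentions are again proportional to the aggregate reserve near zero, so ruin does not occur. Their transfers are free, and their problem is therefore one-dimensional.

The additive form of $\bar\delta$ suggests an effect that a one-dimensional model cannot display. Two lines may be worth operating together although neither is worth operating alone. The insurer must then keep a line exposed to risk even when that line's reserve is almost gone. If capital is costly to move, will the line be rescued, or will it bring down the group? We answer this question as follows.

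1. For two lines with any positive round-trip cost, we find a threshold $\delta_c<\bar\delta$, determined by an explicit integral. From positive reserves, the ruin probability of every optimal strategy is zero for $\delta<\delta_c$ and one for $\delta_c<\delta<\bar\delta$ (Theorem 3.1). We do not decide the case $\delta=\delta_c$.

2. In the second range, each line has an explicit rescue index that does not depend on the reserves. The line is rescued if its index exceeds one. If its index is below one, it never receives capital, and its failure is the ruin of the whole insurer (Theorem 3.2).

3. For $n$ lines, a quadratic program gives a level $\delta_0$ below which ruin never occurs from positive reserves, whatever the costs. If every transfer is costly, however slightly, all lines fail simultaneously for $\delta$ in an explicit interval below $\bar\delta$ (Theorem 3.6). For $n\ge3$ our results need not cover all discount rates.

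We do not compute the dividend boundaries, and we do not assume that the value function is smooth. The main tool is a set of inequalities for the volatility of the value along any optimal strategy. To solve the limiting equation for small reserves, we take a share of value as the independent variable. This device, and the resulting integral condition on the round-trip cost, are adapted from portfolio theory with transaction costs; see Choi et al. (2013), Hobson et al. (2019), and Herdegen et al. (2024). There the condition decides whether the value is finite. Here the value is always finite, and the condition decides survival.

Section 2 gives the model and a verification theorem. Section 3 states the main results, Section 4 treats the ambiguity-neutral insurer, and Section 5 gives examples. Section 6 proves the main results and Section 7 concludes. The verification theorem is proved in Appendix A.

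## 2. Model

### 2.1 Problem Formulation

Let $W$ be an $n$-dimensional Brownian motion on the canonical space, with its augmented filtration. Its correlation matrix $R=(\rho_{ij})$ has smallest and largest eigenvalues $0<\underline\rho\le\bar\rho$. We write $|x|=\sum_i x_i$ for $x\in\mathbb R^n_+$, and $e_i$ for the unit vectors. Products of vectors, such as $\beta v$, are componentwise.

Line $i$ has parameters $\mu_i,\sigma_i,\beta_i>0$ and Sharpe ratio $S_i=\mu_i/\sigma_i$. The discount rate is $\delta>0$. The insurer chooses a retained proportion $\pi_i$, cumulative dividends $C_i$, and the cumulative capital $L_{ij}$ sent from Line $i$ to Line $j$, of which a fraction $k_{ij}\in[0,1]$ arrives. The reserves satisfy $X(0-)=x$ and

$$dX_i=\sigma_i\pi_i\,(S_i\,dt-dW_i)-dC_i+\sum_{j\ne i}(k_{ji}\,dL_{ji}-dL_{ij}).\tag{2.1}$$

We assume throughout that every round trip is costly, in the sense that

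$$k_{ij}q_j<q_i\quad(i\ne j)\qquad\text{for some }q\in(0,\infty)^n.\tag{2.2}$$

For two lines this means $k_{12}k_{21}<1$. The case $k\equiv0$ describes lines that cannot collaborate.

**Definition 2.1.** A strategy $u=(\pi,C,L)$ is admissible, written $u\in\mathcal U(x)$, if:

- $\pi$ is progressively measurable with values in $[0,1]^n$;
- $C$ and $L$ are adapted, nondecreasing, right-continuous, and zero at $0-$;
- $X$ stays in $\mathbb R^n_+$.

The failure time of Line $i$ and the ruin time are

$$\tau_i=\inf\{t\ge0:X_i(t)=0\},\qquad \tau=\inf\{t\ge0:X(t)=0\}.$$

Let $\Theta$ be the set of bounded progressively measurable $\mathbb R^n$-valued processes. Let $\Theta_0$ consist of those that vanish after some deterministic time. For $\theta\in\Theta$, set

$$\ell(\theta)=\sum_i\frac{\theta_i^2}{2\beta_i},\qquad \Lambda^\theta=\mathcal E\Big(\int R^{-1}\theta\cdot dW\Big),\qquad D^\theta_t=\Lambda^\theta_t\,e^{-\int_0^t(\delta-\ell(\theta_s))ds}.$$

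On bounded time intervals, $\Lambda^\theta$ is the density of a measure $\mathbb Q^\theta$ under which $W$ has drift $\theta$. Under $\mathbb Q^S$, the process $|X|+|C|$ is a supermartingale. Hence after $\tau$ the reserves stay at zero, no dividends are paid, and $\pi=0$ almost everywhere.

The robust criterion is the equation

$$V(x)=\sup_{u\in\mathcal U(x)}\inf_{\theta\in\Theta}\mathbb E\int_{[0,\infty)}e^{-\delta t}\Lambda_t^\theta\big(d|C_t|+\ell(\theta_t)V(X_t)\,dt\big).\tag{2.3}$$

Since $V$ appears on both sides, we specify a solution. We absorb the penalty into the discount factor, as in Skiadas (2003) and Chen et al. (2024), and define

$$J(u,\theta)=\mathbb E\int_{[0,\infty)}D^\theta\,d|C|,\qquad U(u)=\inf_{\theta\in\Theta_0}J(u,\theta),\qquad V(x)=\sup_{u\in\mathcal U(x)}U(u).\tag{2.4}$$

Theorem 2.3 shows that this $V$ solves (2.3). A strategy is *optimal* if it attains the supremum in (2.3) for this $V$. We do not discuss other solutions of (2.3).

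**Remark 2.2.** Equation (2.3) is the criterion of Boonen et al. (2026), with bounded distortions in place of their Novikov class. As in their barrier strategy, a line that touches zero may be refilled, and the problem ends at the origin.

Their two dividend weights $a_i$ can be normalized to one. First replace $a_i$ by $\max\{a_i,k_{ij}a_j\}$, since dividends can be routed through the other line. Then multiply the reserve of Line $i$ by this weight. The quantities $S_i$, $\beta_i$, and $k_{12}k_{21}$ are unchanged.

### 2.2 Verification Theorem

Define

$$f(v)=\sum_i\Big(S_iv_i-\tfrac12\beta_iv_i^2\Big),\qquad \nu_i=\frac{S_i}{\beta_i},\qquad h_i=\frac{S_i^2}{2\beta_i}.$$

Then $\max f=f(\nu)=\sum_ih_i=\bar\delta$. Let $\mathcal S$ be the finite set of sums $\sum_{i\in I}h_i$ with $I\subseteq\{1,\dots,n\}$. For a positive function $w$ with positive partial derivatives, put

$$\Gamma_w(v)=-\sum_{i,j}\rho_{ij}v_iv_j\frac{w\,\partial_{ij}w}{\partial_iw\,\partial_jw},\qquad H[w]=\sup_{v\in\mathbb R^n_+}\Big\{f(v)-\tfrac12\Gamma_w(v)\Big\}.\tag{2.5}$$

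A concave function is twice differentiable almost everywhere (a.e.) by Alexandrov's theorem, and its derivatives are understood in that sense. Dividends and transfers impose the constraints

$$\partial_iw\ge1,\qquad \partial_iw\ge k_{ij}\,\partial_jw\quad(i\neq j).\tag{2.6}$$

We also use the following consequence of the Schur product theorem. For a positive semidefinite matrix $G$ and $z\in\mathbb R^n$,

$$\underline\rho\sum_iG_{ii}z_i^2\le\sum_{i,j}\rho_{ij}G_{ij}z_iz_j\le\bar\rho\sum_iG_{ii}z_i^2.\tag{2.7}$$

Finally, fix $N>0$ such that $S_iN-\frac12\beta_iN^2\le-\bar\delta$ for every $i$.

**Theorem 2.3 (Verification Theorem).**

(i) *$V$ is continuous and concave, satisfies (2.6) a.e., and solves (2.3). Moreover, $V(0)=0$ and $|x|\le V(x)\le|x|+|\mu|/\delta$. An optimal strategy exists from every $x$.*

(ii) *Let $w:\mathbb R^n_+\to\mathbb R_+$ be continuous and concave. If (2.6) and $H[w]\le\delta'$ hold a.e. for some $\delta'<\delta$, then $V\le w$.*

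(iii) *The increasing limit $\hat V(x)=\lim_{\varepsilon\downarrow0}V(\varepsilon x)/\varepsilon$ is either infinite on $(0,\infty)^n$ or finite on $\mathbb R^n_+$. In the finite case it is homogeneous of degree one and lower semicontinuous. In that case, $H[\psi](x)\le\delta$ whenever a $C^2$ function $\psi$ with positive partial derivatives touches $\hat V$ from below at $x\in(0,\infty)^n$.*

(iv) *For every admissible $u$, the process $Y=V(X)$ satisfies*

$$dY=Yv\cdot(S\,dt-dW)-d|C|-dA,\tag{2.8}$$

*where $A$ is nondecreasing, $A_{0-}=0$, $v\ge0$, and $v_i=0$ wherever $\pi_i=0$. For $\theta\in\Theta$, the process $M^\theta=D^\theta Y+\int D^\theta d|C|$ is the sum of $V(x)$, a continuous local martingale starting at zero, and $\int D^\theta dK^\theta$, where*

$$dK^\theta=Y\big[f(v)-\delta+\ell(\theta-\beta v)\big]dt-dA.\tag{2.9}$$

*For $\hat\theta_i=\beta_i\min\{v_i,N\}$, the process $K^{\hat\theta}$ is nonincreasing and $M^{\hat\theta}$ is a supermartingale.*

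(v) *If $u$ is optimal, then $\hat\theta=\beta v$ and $dA=Y(f(v)-\delta)\,dt$. Consequently, $K^\theta$ is nondecreasing and $M^\theta$ is a submartingale for every $\theta\in\Theta$. In addition:*

- (a) *$f(v)\ge\delta$ a.e. before $\tau$;*
- (b) *$L_{ij}\equiv0$ if $\operatorname{ess\,inf}(\partial_iV-k_{ij}\partial_jV)>0$;*
- (c) *if $\delta\notin\mathcal S$, then $\delta-\ell(\hat\theta)\ge r_0$ a.e. before $\tau$, where $r_0>0$ depends only on the parameters.*

*Proof.* See Appendix A. ∎

We call $v_i$ the *exposure* to Line $i$. It is the relative volatility that this line contributes to the insurer's value, and $f(v)$ is the corresponding ambiguity-adjusted rate of return.

## 3. Analytical Results

Define

$$\delta_0=\max_{v\in\mathbb R^n_+}\Big\{f(v)-\sum_{i<j}(1-\rho_{ij})v_iv_j\Big\}.\tag{3.1}$$

For $n\ge2$ we have $\max_ih_i\le\delta_0<\bar\delta$. We say that *ruin is certain* if there is a constant $c>0$, depending only on the parameters, such that every optimal strategy from every initial reserve satisfies

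$$\mathbb P(\tau>t)\le c\,e^{-t/c},\qquad t\ge0.$$

### 3.1 The Case of Two Lines

Let $n=2$ and $\delta_0<\delta<\bar\delta$. Write $\rho=\rho_{12}$ and $\bar\alpha=1-\alpha$. For $\alpha\in[0,1]$, let $m(\alpha)$ be the unique positive root of

$$2\delta(1-\rho^2)\alpha^2\bar\alpha^2m^2+\big[(2\delta\beta_1-S_1^2)\alpha^2+(2\delta\beta_2-S_2^2)\bar\alpha^2-2\rho S_1S_2\alpha\bar\alpha\big]m=2\beta_1\beta_2(\bar\delta-\delta).\tag{3.2}$$

Lemma 6.3 shows that $\alpha\bar\alpha m<1$. Set

$$\xi(\alpha)=\frac{m(\alpha)}{1-\alpha\bar\alpha\,m(\alpha)},\qquad I_1=\int_0^1\bar\alpha\,\xi(\alpha)\,d\alpha,\qquad I_2=\int_0^1\alpha\,\xi(\alpha)\,d\alpha.$$

The *rescue indices* and the *survival threshold* are

$$g_1=k_{21}e^{I_1},\qquad g_2=k_{12}e^{I_2},\qquad \delta_c=\inf\{\delta\in(\delta_0,\bar\delta):g_1g_2<1\}.\tag{3.3}$$

By Lemma 6.3, $I_1$ and $I_2$ decrease strictly to zero as $\delta\uparrow\bar\delta$. Hence $\delta_0\le\delta_c<\bar\delta$, with $\delta_c=\delta_0$ if $k_{12}k_{21}=0$. For $c=(c_1,c_2)\in(0,\infty)^2$, define

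$$\varphi_c(x)=\min_{\alpha\in[0,1]}\Big\{c_1x_1\,e^{\int_\alpha^1(1-s)\xi(s)ds}+c_2x_2\,e^{\int_0^\alpha s\,\xi(s)ds}\Big\}.\tag{3.4}$$

**Theorem 3.1.** *Suppose $n=2$ and $k_{12}k_{21}<1$.*

(i) *If $\delta\ge\bar\delta$, then $V(x)=|x|$. If $\delta<\bar\delta$ and $x\in(0,\infty)^2$, then $V(x)>|x|$ and every optimal strategy has $\tau>0$.*

(ii) *If $\delta<\delta_c$ and $x\in(0,\infty)^2$, then $\hat V(x)=\infty$ and every optimal strategy has $\mathbb P(\tau<\infty)=0$.*

(iii) *If $\delta_c<\delta<\bar\delta$, then ruin is certain. Moreover, $\hat V=\varphi_{c^*}$, where $c^*=(\max\{1,g_2\},\max\{1,g_1\})$.*

**Theorem 3.2.** *Suppose $n=2$, $k_{12}k_{21}<1$, and $\delta_c<\delta<\bar\delta$. Let $\{i,j\}=\{1,2\}$.*

(i) *If $g_i<1$, then Line $i$ is abandoned: $V(x)=|x|$ whenever $x_i=0$, and every optimal strategy has $L_{ji}\equiv0$ and $\tau=\tau_i$ almost surely.*

(ii) *If $g_i>1$, then Line $i$ is rescued: $V(x)>|x|$ whenever $x_i=0<x_j$, and every optimal strategy from such a point starts sending capital to Line $i$ immediately.*

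*At least one line falls under (i).*

**Corollary 3.3.** *For two lines, as $k_{12}k_{21}\uparrow1$,*

$$\bar\delta-\delta_c\sim\frac{\nu_1\nu_2\sqrt{1-\rho^2}}{2\arccos(-\rho)}\,\ln\frac1{k_{12}k_{21}}.$$

**Remark 3.4.** Line $j$ alone earns an ambiguity-adjusted return of at most $h_j$. When $\delta>h_j$, Theorem 2.3(v) keeps the exposure to Line $i$ bounded away from zero, however small its reserve is. The insurer therefore gives up the protection that reinsurance offers. In the small-reserve limit, capital in Line $i$ is worth $e^{I_i}$ times as much when that line is empty as when it holds all the reserves. The index $g_i$ weighs this gain against the transfer cost.

**Remark 3.5.** Theorem 3.2 is a two-line counterpart of the alternative of Løkka and Zervos (2008). If both indices are below one, the insurer never collaborates, yet $\tau_1=\tau_2=\tau$. The first, last, simultaneous, and sum ruin times then coincide, even for independent lines.

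### 3.2 The Case of $n$ Lines

**Theorem 3.6.** *Suppose $n\ge2$ and (2.2) holds.*

(i) *Let $x\in(0,\infty)^n$. If $\delta<\bar\delta$, then $V(x)>|x|$ and every optimal strategy has $\tau>0$. If $\delta<\delta_0$, then $\hat V(x)=\infty$ and every optimal strategy has $\mathbb P(\tau<\infty)=0$.*

(ii) *Suppose $\bar k:=\max_{i\ne j}k_{ij}<1$, and set*

$$\kappa=\frac{\underline\rho\,(1-\bar k)}{2n^3},\qquad \Delta=\min_i\frac{\kappa h_i}{\beta_i+\kappa}.$$

*If $\bar\delta-\Delta<\delta<\bar\delta$, then ruin is certain. Every optimal strategy has $L\equiv0$ and $\tau_1=\dots=\tau_n=\tau$ almost surely.*

(iii) *Suppose $k\equiv0$ and $\delta>\delta_0$. Then $\hat V$ is finite. If also $\delta\notin\mathcal S$ and $\delta>\bar\delta-h_i$ for some $i$, then ruin is certain, and every optimal strategy has $\tau=\tau_i$ almost surely.*

**Remark 3.7.** Without collaboration, $\delta_0$ is thus the exact threshold for finiteness of $\hat V$, for every $n$. Unlike $\bar\delta$, it depends on the correlations. For $n\ge3$, we do not determine the ruin probability when $\delta_0<\delta\le\bar\delta-\max_ih_i$.

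## 4. The Case of No Model Uncertainty

Transfer costs alone do not produce ruin. Let $V^0(x)=\sup_{u\in\mathcal U(x)}J(u,0)$.

**Proposition 4.1.** *For every $\delta>0$, every $k$ satisfying (2.2), and every $x\in(0,\infty)^n$, a strategy attaining $V^0(x)$ has $\mathbb P(\tau<\infty)=0$.*

*Proof.* Choose $\beta$ so small that $h_1>\delta$. Since $V^0\ge V$, Theorem 3.6(i) gives $V^0(\varepsilon x)/\varepsilon\to\infty$.

Multiply a maximizing strategy by $1-\varepsilon$. On $\{\tau\le T\}$ this leaves the reserve $\varepsilon x$ at time $T$, from which we restart with a nearly optimal strategy. Hence

$$e^{-\delta T}\,\mathbb P(\tau\le T)\,V^0(\varepsilon x)\le\varepsilon V^0(x).$$

Let $\varepsilon\downarrow0$. ∎

## 5. Numerical Illustrations

We first use the parameters $\mu=(4,2)$, $\sigma=(1.5,1)$, $\rho=0.6$, $\delta=0.5$, and $\beta_2=5$ of Boonen et al. (2026). Immediate liquidation is optimal for $\beta_1\ge320/9\approx35.56$. The equation $\delta_0=\delta$ gives

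$$\beta_1=\frac{320}9-\frac{64}{15}+\frac4{25}\approx31.45.$$

Without collaboration, the insurer survives forever if $\beta_1$ is below the second value. Between the two values, it operates both lines and then loses them together.

The range of certain ruin can be much wider. For two lines with common $S$ and $\beta$,

$$\bar\delta=\frac{S^2}{\beta},\qquad \delta_0=\max\Big\{\frac{S^2}{2\beta},\ \frac{S^2}{\beta+1-\rho}\Big\}.$$

If $\beta\le1-\rho$ and $k\equiv0$, ruin is certain for half of the discount rates at which the business is worth operating. For $S=\beta=1$, $\rho=0$, and $\delta=0.75$, Simpson's rule gives $I_1=I_2\approx0.83$. With $k_{12}=k_{21}=k$, the switch from certain ruin to survival occurs at $k=e^{-I_1}\approx0.44$.

Finally, take $n$ independent identical lines with $k\equiv0$ and $\beta\ge(n-1)^2$. Then

$$\delta_0=\frac{nS^2}{2(\beta+n-1)}\ge\bar\delta-h_1.$$

By Theorem 3.6, this $\delta_0$ is the exact survival threshold.

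## 6. Proof of Main Results

### 6.1 Criteria for Survival and for Ruin

**Lemma 6.1.** *If $\hat V(x)=\infty$, then every optimal strategy from $x$ has $\mathbb P(\tau<\infty)=0$.*

*Proof.* Let $u$ be optimal. The strategy $u'=(1-\varepsilon)u$, started from the same $x$, has reserves $X'=(1-\varepsilon)X+\varepsilon x$. Let $\theta'$ be the distortion $\hat\theta$ associated with $u'$.

By Theorem 2.3(iv) and (v), $M^{\theta'}$ is a supermartingale for $u'$ and a submartingale for $u$. Subtracting $1-\varepsilon$ times the second from the first cancels the dividends and gives

$$\mathbb E\Big[D_T^{\theta'}\big(V(X_T')-(1-\varepsilon)V(X_T)\big)\Big]\le\varepsilon V(x).$$

The inner difference is nonnegative by concavity, and equals $V(\varepsilon x)$ on $\{\tau\le T\}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\tau\le T)^2\le\mathbb E\big[1/D_T^{\theta'}\big]\,\frac{\varepsilon V(x)}{V(\varepsilon x)}.$$

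The first factor is bounded uniformly in $\varepsilon$, since $0\le\theta_i'\le\beta_iN$. The second tends to zero. ∎

**Lemma 6.2.** *Suppose $\delta\notin\mathcal S$. Suppose also that, for some $i$ and some $b\ge0$,*

$$\delta>\bar\delta-h_i,\qquad V(x)\le|x|+bx_i\ \text{ on }\mathbb R^n_+,\qquad k_{ji}(1+b)<1\quad(j\ne i).$$

*Then ruin is certain. Every optimal strategy has $L_{ji}\equiv0$ for all $j\neq i$, and $\tau=\tau_i$ almost surely.*

*Proof.* **Step 1: Line $i$ is abandoned.** Since $V\ge|\cdot|$, we have $V(x)-V(x-x_ie_i)\le(1+b)x_i$. Concavity and (2.6) give

$$1\le\partial_iV\le1+b.\tag{6.1}$$

Thus $\partial_jV-k_{ji}\partial_iV\ge1-k_{ji}(1+b)>0$. By Theorem 2.3(v)(b), an optimal strategy $u$ has $L_{ji}\equiv0$.

Consequently $X_i$ is a nonnegative $\mathbb Q^S$-supermartingale, and it stays at zero once it or its left limit vanishes. After $\tau_i$ we therefore have $\pi_i=v_i=0$ a.e., so that $f(v)\le\bar\delta-h_i<\delta$. Theorem 2.3(v)(a) now gives $\tau=\tau_i$.

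**Step 2: a small extra dividend.** Fix $s\ge0$, $T>0$, and $0<\varepsilon<\eta$. Let $G\in\mathcal F_s$ be a subset of $\{X_i(s)>\eta\}$, and set

$$\zeta=\inf\{t\ge s:X_i(t)\le\eta\}\wedge(s+T).$$

Let $u'$ agree with $u$ before $s$ and off $G$. On $G$, it pays an extra dividend $\varepsilon$ from Line $i$ at time $s$, follows $u$ on $(s,\zeta)$, and pays out everything at $\zeta$. This strategy is admissible. We mark its processes with primes and write $\theta'$ for its distortion $\hat\theta$.

On $G$ and $[s,\zeta)$ we have $X'=X-\varepsilon e_i$. Hence (6.1) gives

$$\varepsilon\le Y-Y'\le(1+b)\varepsilon.$$

The two strategies pay the same dividends on $(s,\zeta)$. By Theorem 2.3(iv) and (v), $D^{\theta'}(Y-Y')$ is there a continuous local martingale plus a nondecreasing process. We evaluate it at $s$ and at $\zeta-$. Localization and dominated convergence yield

$$\mathbb E[\mathbf 1_GD_s^{\theta'}]\le(1+b)\,\mathbb E[\mathbf 1_GD_\zeta^{\theta'}].\tag{6.2}$$

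Next apply Itô's formula to $(Y-Y')^2$ on $[s,\zeta)$ under $\mathbb Q^S$. By (2.8), the $\mathbb Q^S$-expectations of $A_{s+T}$ and $A'_{s+T}$ are at most $V(x)$. Therefore

$$\underline\rho\;\mathbb E^{\mathbb Q^S}\Big[\mathbf 1_G\int_s^\zeta\|Yv-Y'v'\|^2dt\Big]\le(1+b)^2\varepsilon^2+4(1+b)\varepsilon V(x).$$

On $G$ we have $Y\geq\eta$ on $[s,\zeta)$, and $v'=v$ before $s$. So as $\varepsilon\downarrow0$, $\theta'$ converges boundedly in measure, on $G$ and up to time $\zeta$, to the distortion $\hat\theta$ of $u$. Thus (6.2) holds with $\hat\theta$ in place of $\theta'$.

**Step 3: the ruin time.** Since $G$ was arbitrary, Theorem 2.3(v)(c) gives

$$\frac1{1+b}\le\mathbb Q^{\hat\theta}(\zeta<s+T\mid\mathcal F_s)+e^{-r_0T}\qquad\text{on }\{X_i(s)>\eta\}.$$

Choose $T$ with $e^{-r_0T}\le1/(2+2b)$ and let $\eta\downarrow0$. By Step 1,

$$\mathbb Q^{\hat\theta}(\tau\le s+T\mid\mathcal F_s)\ge\frac1{2+2b}\qquad\text{on }\{\tau>s\}.$$

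Since $0\le\hat\theta_i\le\beta_iN$, the conditional Cauchy–Schwarz inequality turns this into a lower bound $p>0$ under $\mathbb P$. Both $p$ and $T$ depend only on the parameters. Hence $\mathbb P(\tau>s+T)\le(1-p)\,\mathbb P(\tau>s)$, and iteration completes the proof. ∎

### 6.2 Proof of Theorem 3.6

**Part (i).** Let $\delta<\bar\delta$. If $\hat V(x)=|x|$ at an interior point, then $|\cdot|$ touches $\hat V$ from below there. This contradicts Theorem 2.3(iii), because $H[\,|\cdot|\,]=\bar\delta$. Hence $V(\varepsilon x)>\varepsilon|x|$ for small $\varepsilon$. Since $V-|\cdot|$ is nondecreasing, $V(x)>|x|$.

An optimal strategy has $A_0=0$, so $V(x)=V(X_0)+|C_0|$. As $|C_0|\le|x|$, we obtain $X_0\ne0$ and $\tau>0$.

Now let $\delta<\delta_0$. Choose $v\in(0,\infty)^n$ at which the expression in (3.1) exceeds $\delta$. Put $\alpha=v/|v|$ and $\psi(x)=\prod_ix_i^{\alpha_i}$. Then

$$\Gamma_\psi(v)=\sum_i\frac{v_i^2}{\alpha_i}-v^\top Rv=2\sum_{i<j}(1-\rho_{ij})v_iv_j,$$

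so $H[\psi]>\delta$ everywhere.

Suppose $\hat V$ is finite. The ratio $\hat V/\psi$ tends to infinity at the boundary of the simplex $\{|x|=1\}$, so it has an interior minimum. A positive multiple of $\psi$ then touches $\hat V$ from below. Since $H$ is unchanged by positive multiples, this contradicts Theorem 2.3(iii). Thus $\hat V=\infty$ on $(0,\infty)^n$, and Lemma 6.1 applies.

**Part (ii).** Let $\chi(x)=(\sum_i1/x_i)^{-1}$, extended by zero to the boundary. This function is continuous and concave. With $\omega_i=\chi/x_i$, we have $\sum_i\omega_i=1$ and

$$\partial_i\chi=\omega_i^2,\qquad -\partial_{ii}\chi=\frac{2\omega_i^2(1-\omega_i)}{x_i}.$$

If $x_j$ is a smallest coordinate, then $\omega_j\ge1/n$ and $1-\omega_j\ge x_j/(n|x|)$. Hence $-\partial_{jj}\chi\ge2/(n^3|x|)$.

Put $b=1-\bar k$ and $w=|x|+b\chi$. Then $1\le\partial_iw\le1+b\le2$ and $\bar k(1+b)<1$, so (2.6) holds. By (2.7), $\Gamma_w(v)\ge\kappa v_j^2$. Therefore

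$$H[w]\le\bar\delta-h_j+\frac{S_j^2}{2(\beta_j+\kappa)}\le\bar\delta-\Delta<\delta.$$

Theorem 2.3(ii) gives $V\le w\le|x|+bx_i$ for every $i$. Since $\Delta<\min_ih_i$, we also have $\delta\notin\mathcal S$ and $\delta>\bar\delta-h_i$. Lemma 6.2 applies to every line.

**Part (iii).** For $\varepsilon\in(0,1)$, let $w=(\sum_jx_j^\varepsilon)^{1/\varepsilon}$ and $\alpha_j=(x_j/w)^\varepsilon$. The function $w$ is concave, and $\partial_jw=(w/x_j)^{1-\varepsilon}\ge1$. Since $|\alpha|=1$, the Cauchy–Schwarz inequality gives

$$\Gamma_w(v)=(1-\varepsilon)\Big(\sum_j\frac{v_j^2}{\alpha_j}-v^\top Rv\Big)\ge2(1-\varepsilon)\sum_{j<l}(1-\rho_{jl})v_jv_l.$$

The supremum defining $H[w]$ may be restricted to the compact set $\{v\ge0:f(v)\ge0\}$. Hence $\sup_xH[w]<\delta$ for small $\varepsilon$. Fix such an $\varepsilon$. Then $V\le w\le n^{1/\varepsilon}|x|$, so $\hat V$ is finite.

Suppose also that $\delta>\bar\delta-h_i$. For $\gamma\in(0,\frac12)$ and $B>0$, consider the concave function

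$$\psi(x)=|x|^{1-\gamma}(|x|+Bx_i)^\gamma.$$

The arithmetic–geometric mean inequality gives $\psi\le|x|+\gamma Bx_i$ and $\partial_j\psi\ge1$ for all $j$. With $y=(1+B)|x|/(|x|+Bx_i)$,

$$-\frac{\psi\,\partial_{ii}\psi}{(\partial_i\psi)^2}=\frac{\gamma(1-\gamma)(y-1)^2}{(1-\gamma+\gamma y)^2}.$$

On $\{\psi\le w\}$ we have $y\ge(1+B)n^{-1/(\varepsilon\gamma)}$. For large $B$, the last display is therefore at least $1/(2\gamma)$ on this set, where (2.7) gives

$$H[\psi]\le\bar\delta-h_i+\gamma S_i^2/\underline\rho.$$

Choose $\gamma$ so that the right side is below $\delta$, and then choose $B$.

Wherever $\min\{\psi,w\}$ is twice differentiable, a function attaining the minimum touches it from above. The minimum thus inherits (2.6) and the bound on $H$. Theorem 2.3(ii) gives $V\le|x|+\gamma Bx_i$, and Lemma 6.2 applies. ∎

### 6.3 Proof of Theorems 3.1 and 3.2

**Lemma 6.3.** *Let $n=2$ and $\delta_0<\delta<\bar\delta$.*

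(i) *Equation (3.2) has a unique positive root $m$, and $\alpha\bar\alpha m<1$. The root is continuous in $(\alpha,\delta)$ and strictly decreasing in $\delta$. As $\delta\uparrow\bar\delta$, uniformly in $\alpha$,*

$$m(\alpha)\sim\frac{2(\bar\delta-\delta)}{Q_\alpha(\nu)},\qquad\text{where }Q_\alpha(v)=\bar\alpha^2v_1^2-2\rho\alpha\bar\alpha v_1v_2+\alpha^2v_2^2.$$

(ii) *The function $\varphi_c$ is continuous, concave, and homogeneous of degree one, with $\varphi_c(e_i)=c_i$. It is $C^2$ on $(0,\infty)^2$, where $H[\varphi_c]=\delta$. Its gradient extends continuously to the two half-axes. As $x$ moves from $e_2$ to $e_1$, $\partial_1\varphi_c$ decreases from $c_1e^{I_1}$ to $c_1$, and $\partial_2\varphi_c$ increases from $c_2$ to $c_2e^{I_2}$.*

*Proof.* (i) The right side of (3.2) is positive. For $\alpha\in(0,1)$ the quadratic coefficient is positive. At the endpoints it vanishes, and the linear coefficient is positive because $\delta>\max_ih_i$. This gives existence, uniqueness, and continuity of the positive root. As $\delta\uparrow\bar\delta$, the linear coefficient tends uniformly to $\beta_1\beta_2Q_\alpha(\nu)>0$, which gives the asymptotic formula.

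Now consider

$$F(\alpha,m)=\max_{v\ge0}\{f(v)-\tfrac12mQ_\alpha(v)\}.$$

This is continuous and nonincreasing in $m\ge0$, and $F(\alpha,0)=\bar\delta$. For $\alpha\in(0,1)$, the inequality $Q_\alpha(v)\ge2(1-\rho)\alpha\bar\alpha v_1v_2$ gives $F(\alpha,1/(\alpha\bar\alpha))\le\delta_0$. For $\alpha\in\{0,1\}$, $F$ tends to $h_2$ or $h_1$ as $m\to\infty$. Hence $F(\alpha,m)=\delta$ has a positive root with $\alpha\bar\alpha m<1$.

At this root the maximizer has two positive coordinates, since otherwise $F\le\max_ih_i<\delta$. Thus $F$ equals the unconstrained maximum of the concave quadratic. Setting that maximum equal to $\delta$ gives (3.2). So the root is $m(\alpha)$, and the monotonicity of $F$ shows that it decreases strictly in $\delta$.

(ii) Write the expression in (3.4) as $p(\alpha)\cdot x$. Its minimum over $\alpha$ is continuous, concave, and homogeneous in $x$. We have

$$p'(\alpha)\cdot x=\xi\,(\alpha p_2x_2-\bar\alpha p_1x_1).$$

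The function $z(\alpha)=\ln\big(\alpha p_2/(\bar\alpha p_1)\big)$ is a $C^1$ bijection from $(0,1)$ onto $\mathbb R$, with

$$z'=\frac1{\alpha\bar\alpha}+\xi=\frac1{\alpha\bar\alpha(1-\alpha\bar\alpha m)}>0.$$

The minimizer therefore solves $z(\alpha)=\ln(x_1/x_2)$. It follows that $\nabla\varphi_c=p(\alpha)$ is $C^1$, that $\alpha=x_1p_1/\varphi_c$, and that the gradient has the stated monotonicity and limits. Moreover,

$$\partial_1\ln p_2=\frac{\alpha\xi}{x_1z'}=\frac{\alpha\bar\alpha m\,p_1}{\varphi_c}.$$

Combining this with Euler's relations $x_1\partial_{1j}\varphi_c+x_2\partial_{2j}\varphi_c=0$ gives $\Gamma_{\varphi_c}=mQ_\alpha$. Hence $H[\varphi_c]=F(\alpha,m)=\delta$. ∎

By Lemma 6.3(ii), $\varphi_c$ satisfies (2.6) exactly when

$$c_1\ge1,\qquad c_2\ge1,\qquad c_2\ge g_1c_1,\qquad c_1\ge g_2c_2.\tag{6.3}$$

This system has no solution if $g_1g_2>1$. If $g_1g_2\le1$, its smallest solution is $c^*$.

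**Lemma 6.4.** *Let $n=2$ and $\delta_0<\delta<\bar\delta$. If $g_1g_2>1$, then $\hat V=\infty$ on $(0,\infty)^2$. If $g_1g_2<1$, then $V\le\hat V=\varphi_{c^*}$.*

*Proof.* Suppose $\hat V$ is finite, and put $c_i=\hat V(e_i)\ge1$. Let $\varphi'$ be the function (3.4) built with this $c$ and a rate $\delta'\in(\delta,\bar\delta)$.

The ratio $\hat V/\varphi'$ is lower semicontinuous on the segment from $e_1$ to $e_2$, and equals one at both ends. If its minimum were below one, a positive multiple of $\varphi'$ would touch $\hat V$ from below at an interior point. This is impossible because $H[\varphi']=\delta'>\delta$. Letting $\delta'\downarrow\delta$ gives $\hat V\ge\varphi_c$.

Since an initial transfer is admissible, as $t\downarrow0$ we have

$$c_2=\hat V(e_2)\ge\hat V(k_{21}t,1-t)\ge\varphi_c(k_{21}t,1-t)=c_2+t(g_1c_1-c_2)+o(t).$$

Thus $c_2\ge g_1c_1$, and symmetrically $c_1\ge g_2c_2$. So $c$ solves (6.3). This implies $g_1g_2\le1$ and $\hat V\ge\varphi_c\ge\varphi_{c^*}$.

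Conversely, suppose $g_1g_2<1$. This remains true at rates $\delta'$ slightly below $\delta$. Apply Theorem 2.3(ii) to the function $\varphi_{c^*}$ built with $\delta'$, and let $\delta'\uparrow\delta$. We obtain $V\le\varphi_{c^*}$, and hence $\hat V\le\varphi_{c^*}$. The first part gives equality. ∎

*Proof of Theorem 3.2.* Since $\delta>\delta_c$, we have $g_1g_2<1$, so at least one index is below one. By symmetry, take $i=1$.

If $g_1<1$, then $c_2^*=1$. Taking $\alpha=0$ in (3.4) gives

$$V(x)\le c_1^*e^{I_1}x_1+x_2.$$

In particular, $V(0,x_2)=x_2$. With $1+b=c_1^*e^{I_1}$ we have $k_{21}(1+b)=\max\{g_1,g_1g_2\}<1$. Also $\max_ih_i<\delta<\bar\delta$, so $\delta\notin\mathcal S$ and $\delta>\bar\delta-h_1$. Lemma 6.2 proves (i) and shows that ruin is certain.

If $g_1>1$, then $\hat V(e_2)=g_1>1$. Since $V(0,x_2)-x_2$ is nondecreasing, it is positive for every $x_2>0$. As in Section 6.2, an optimal strategy from $(0,x_2)$ then has $\tau>0$.

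Until Line 1 first receives capital, $X_1=0$. Hence $v_1=0$ and $f(v)\le h_2<\delta$ a.e. on that time interval. By Theorem 2.3(v)(a), the interval has length zero. ∎

*Proof of Theorem 3.1.* Part (iii) follows from Lemma 6.4 and the preceding proof.

For part (ii), the case $\delta<\delta_0$ is Theorem 3.6(i). If $\delta_0\le\delta<\delta_c$, choose $\delta'\in(\delta,\delta_c)$. Strict monotonicity gives $g_1g_2>1$ at $\delta'$, so $\hat V$ is infinite at that rate. By (2.4), $V$ is nonincreasing in the discount rate. Hence $\hat V$ is also infinite at $\delta$, and Lemma 6.1 applies.

For part (i), let $\delta\ge\bar\delta$. Then $V$ is bounded by the function $\varphi_{c^*}$ built with any $\delta'\in(\delta_c,\bar\delta)$. As $\delta'\uparrow\bar\delta$, we have $\xi\to0$ uniformly and $c^*\to(1,1)$. Hence $V=|x|$. The case $\delta<\bar\delta$ is contained in Theorem 3.6(i). ∎

*Proof of Corollary 3.3.* For a small round-trip cost, $\delta_c$ solves $\int_0^1\xi\,d\alpha=\ln(1/(k_{12}k_{21}))$ and tends to $\bar\delta$. The substitution $s=\alpha\nu_2/(\bar\alpha\nu_1)$ gives

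$$\int_0^1\frac{d\alpha}{Q_\alpha(\nu)}=\frac1{\nu_1\nu_2}\int_0^\infty\frac{ds}{1-2\rho s+s^2}=\frac{\arccos(-\rho)}{\nu_1\nu_2\sqrt{1-\rho^2}}.$$

Lemma 6.3(i) completes the proof. ∎

## 7. Conclusion

For two lines, any round-trip cost splits the threshold of the free-transfer model in two. Between the two thresholds, the ambiguity-averse insurer operates the business and accepts certain ruin, although reinsurance would let it survive forever. At least one line is never rescued, and its failure ends the other. An ambiguity-neutral insurer facing the same costs is never ruined. When every transfer is costly, a range of certain ruin exists for any number of lines. The critical case $\delta=\delta_c$, the shape of the dividend boundaries, and a full classification for three or more lines are not settled here.

## Appendix A. Proof of Theorem 2.3

Transfers do not create capital, so

$$|X_t|+|C_t|\le|x|+|\mu|t-\int_0^t\sigma\pi\cdot dW.$$

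Hence the running maxima of $|X|$ and $|C|$ have all moments under every $\mathbb Q^\theta$.

### Part I: Basic Properties

Integration by parts of $e^{-\delta t}|X_t|$ gives $J(u,0)\le|x|+|\mu|/\delta$. Immediate payout gives $V\ge|x|$. Nothing can be paid from zero reserves, so $V(0)=0$.

The admissible pairs $(x,u)$ form a convex set and $U$ is concave, so $V$ is concave. An initial dividend or transfer gives, for $0\le t\le x_i$,

$$V(x)\ge V(x-te_i)+t,\qquad V(x)\ge V(x-te_i+k_{ij}te_j).$$

These inequalities imply (2.6).

Regard $u$ as an element of the Hilbert space of progressively measurable processes in $L^2(e^{-\delta t}dt\otimes\mathbb P)$. For bounded $x$, the admissible strategies are bounded in this space, by (2.2) and $q\cdot X\ge0$. The set of admissible pairs is also closed. Indeed, along an a.e. convergent subsequence, the limits of $C$ and $L$ have nondecreasing right-continuous versions. The stochastic integrals converge, and the constraint $X\ge0$ extends from almost every time to every time by right-continuity. Being convex, the set is weakly closed.

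For $\theta\in\Theta_0$, integration by parts gives

$$J(u,\theta)=\mathbb E\int_0^\infty(\delta-\ell(\theta_t))D_t^\theta\,|C_t|\,dt,$$

which is a continuous linear functional of $u$. Thus $U$ is weakly upper semicontinuous. By weak compactness, $U$ has a maximizer on $\mathcal U(x)$, and $V$ is upper semicontinuous. A finite concave function on a polyhedron is lower semicontinuous (Rockafellar, 1970, Theorem 10.2), so $V$ is continuous.

### Part II: Dynamic Programming

We use the usual conditioning property of the canonical space (see Claisse et al., 2016). Given the path up to a bounded stopping time, the shifted strategy and distortion are almost surely admissible for the shifted Brownian motion.

First, for $u\in\mathcal U(x)$, $\theta\in\Theta$, and $T>0$,

$$U(u)\le\mathbb E\Big[\int_{[0,T]}D^\theta d|C|+D_T^\theta V(X_T)\Big].\tag{A.1}$$

To see this, note that the distortions bounded by an integer $l$ and vanishing after time $l$ form a separable space under convergence in measure. Each $J(u,\cdot)$ is continuous on that space. So a single sequence $\theta^0=0,\theta^1,\theta^2,\dots$ computes the infimum in (2.4) for every strategy.

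Use $\theta$ up to time $T$. Afterwards use whichever of $\theta^0,\dots,\theta^l$ gives the smallest conditional payoff. The resulting distortion lies in $\Theta_0$. As $l\to\infty$, the conditional payoff decreases to the value of $U$ at the shifted strategy, which is at most $V(X_T)$. Dominated convergence gives (A.1).

Second, start from an interior point $x$ with a constant $\pi$ and no dividends or transfers. Let $\zeta$ be the minimum of $1$ and the exit time from a small ball around $x$. Then

$$V(x)\ge\inf_{\theta\in\Theta_0}\mathbb E[D_\zeta^\theta V(X_\zeta)].\tag{A.2}$$

Indeed, given $\varepsilon>0$, we can select $y\le X_\zeta$ measurably from a finite set so that $V(y)\ge(1-\varepsilon)V(X_\zeta)$. Pay out $X_\zeta-y$ and continue with a maximizer of $U$ from $y$. Against any $\theta\in\Theta_0$, this yields at least $(1-\varepsilon)\mathbb E[D^\theta_\zeta V(X_\zeta)]$.

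### Part III: The Supersolution Property and Assertion (iii)

Define

$$\mathcal L^\pi w=\sum_i\mu_i\pi_i\partial_iw+\frac12\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\pi_i\pi_j\partial_{ij}w-\sum_i\frac{\beta_i(\sigma_i\pi_i\partial_iw)^2}{2w}.$$

With $v=\sigma\pi\nabla w/w$, we have $\mathcal L^\pi w=w\,(f(v)-\frac12\Gamma_w(v))$.

Let $\psi\in C^2$ touch $V$ from below at an interior point $x$. We claim that

$$\mathcal L^\pi\psi(x)\le\delta\psi(x)\qquad\text{for all }\pi\in[0,1]^n.\tag{A.3}$$

Suppose not, and subtract $\|\cdot-x\|^4$ from $\psi$. There are then a small ball and a constant $c>0$ such that $\mathcal L^\pi\psi-\delta\psi\ge c$ on the ball and $V-\psi\ge c$ on its boundary. Completing the square shows that, for every $\theta$, the drift of $D^\theta\psi(X)$ is at least $D^\theta(\mathcal L^\pi\psi-\delta\psi)$. Since $D^\theta\ge e^{-\delta}\Lambda^\theta$ on $[0,1]$,

$$\mathbb E[D_\zeta^\theta V(X_\zeta)]\ge V(x)+ce^{-\delta}\,\mathbb E^{\mathbb Q^\theta}\big[\zeta+\mathbf 1_{\{\zeta<1\}}\big]\ge V(x)+ce^{-\delta}.$$

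This contradicts (A.2). In particular, $\mathcal L^\pi V\le\delta V$ wherever $V$ is twice differentiable.

The functions $V(\varepsilon\,\cdot)/\varepsilon$ increase as $\varepsilon\downarrow0$, by concavity and $V(0)=0$. Their limit is concave, nondecreasing, homogeneous, and lower semicontinuous. It is therefore finite everywhere if it is finite at one interior point. In that case the convergence is locally uniform in the interior.

By scaling, $V(\varepsilon\,\cdot)/\varepsilon$ satisfies (A.3) for all $\pi\in[0,1/\varepsilon]^n$. Suppose $\psi$ touches $\hat V$ from below at $x$. Then $\psi-\|\cdot-x\|^4$, plus constants tending to zero, locally touches these functions from below at points tending to $x$. Hence $\mathcal L^\pi\psi(x)\le\delta\psi(x)$ for all $\pi\ge0$, which proves (iii).

### Part IV: The Value along an Arbitrary Strategy

For $\lambda\in(0,1]^n$, let $c(\lambda)=t^2$ if $\lambda=(t,\dots,t)$, and let $c(\lambda)=\bar\rho/\underline\rho$ otherwise.

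**Lemma A.1.** *Let $\delta'>0$, and let $w:\mathbb R^n_+\to\mathbb R_+$ be continuous and concave. Suppose that, a.e., (2.6) holds and $\mathcal L^\pi w\le\delta'w$ for all $\pi\in[0,1]^n$. Put $\epsilon_{ij}=\operatorname{ess\,inf}(\partial_iw-k_{ij}\partial_jw)$. Then, for every admissible strategy, $Y=w(X)$ has the form (2.8), with $v\ge0$, with $v_i=0$ wherever $\pi_i=0$, and with*

$$dA\ge Y\sup_{\lambda\in(0,1]^n}\frac{(f(\lambda v)-\delta')^+}{c(\lambda)}\,dt+\sum_{i\ne j}\epsilon_{ij}\,dL_{ij}.\tag{A.4}$$

*Proof.* Work on $[0,T]$ under $\mathbb Q^S$, with the Brownian motion $\widetilde W_t=W_t-St$.

**Step 1: smoothing.** Let $\varrho$ be a smooth probability density with compact support in $(0,1)^n$, and put

$$w^\varepsilon(x)=\int w(x+\varepsilon y)\varrho(y)\,dy,\qquad \gamma^\varepsilon(\pi,x)=-\frac12\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\pi_i\pi_j\,\partial_{ij}w^\varepsilon(x)\ge0.$$

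The function $w^\varepsilon$ is smooth up to the boundary, is concave, and inherits the gradient bounds of $w$. Itô's formula gives

$$w^\varepsilon(X)+|C|=w^\varepsilon(x)-\int Z^\varepsilon\cdot d\widetilde W-A^\varepsilon,\qquad Z^\varepsilon=\sigma\pi\nabla w^\varepsilon(X),$$

where

$$dA^\varepsilon\ge\gamma^\varepsilon(\pi,X)\,dt+\sum_{i\ne j}\epsilon_{ij}\,dL_{ij}.\tag{A.5}$$

At a jump, (A.5) follows by integrating $\nabla w^\varepsilon$ along the segment from $X_{t-}$ to $X_t$.

**Step 2: convergence of the volatilities.** Since $w$ is continuous and has linear growth,

$$\sup_{0-\le t\le T}\ \sup_{z\in[0,2\varepsilon]^n}\big(w(X_t+z)-w(X_t)\big)\to0\quad\text{in }L^2.\tag{A.6}$$

Thus $Y+|C|$ is a square-integrable supermartingale. The Doob–Meyer and martingale representation theorems give

$$Y+|C|=w(x)-\int Z\cdot d\widetilde W-A.$$

We use a standard stability estimate (compare Barlow and Protter, 1990). Take two such supermartingales, and let $d^*$ be the supremum of their absolute difference. Itô's formula for the squared difference gives

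$$\underline\rho\;\mathbb E\int_0^T\|Z^1-Z^2\|^2dt\le\|d^*\|_2^2+2\|d^*\|_2\,\|A_T^1+A_T^2\|_2.$$

By Garsia's inequality, each $\|A^l_T\|_2$ is at most a constant times the $L^2$ norm of the running maximum of the corresponding supermartingale.

It follows that $Z^\varepsilon\to Z$ in $L^2$, and that $A_t^\varepsilon\to A_t$ in $L^2$ for each $t$. Hence $Z\ge0$, and $Z_i=0$ wherever $\pi_i=0$. On $\{Y=0\}$ we have $X=0$, and so $Z=0$ a.e. Define $v=Z/Y$ on $\{Y>0\}$ and $v=0$ elsewhere. This proves (2.8).

Step 1 and the stability estimate also apply to $w^\eta(\cdot+\varepsilon y)$. By (A.6), the resulting bound tends to zero uniformly in $\eta\le\varepsilon$ and $y\in(0,1)^n$. Integrate it against $\varrho(y)\,dy$ and let $\eta\downarrow0$. Since $\nabla w^\eta\to\nabla w$ a.e., Fatou's lemma gives

$$\mathbb E\int_0^T\!\!\int\|\sigma\pi\nabla w(X+\varepsilon y)-Z\|^2\varrho(y)\,dy\,dt\to0\qquad(\varepsilon\downarrow0).\tag{A.7}$$

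Choose a sequence $\varepsilon\downarrow0$ along which the inner integral tends to zero for almost every $(t,\omega)$, and $A_t^\varepsilon\to A_t$ almost surely for all rational $t$.

**Step 3: comparison with lower retentions.** The distributional Hessian of a concave function is a negative semidefinite measure whose absolutely continuous part is the a.e. Hessian (Evans and Gariepy, 1992, Sections 6.3–6.4). Averaging $\mathcal L^{\lambda\pi}w\le\delta'w$ therefore gives

$$\gamma^\varepsilon(\lambda\pi,X)\ge\int\Big[w\Big(f\big(\lambda\sigma\pi\nabla w/w\big)-\delta'\Big)\Big](X+\varepsilon y)\,\varrho(y)\,dy.$$

By (A.7), a.e. on $\{Y>0\}$ the right side converges to $Y(f(\lambda v)-\delta')$, for all $\lambda$ simultaneously.

By (2.7), or by homogeneity when $\lambda=(t,\dots,t)$, we also have

$$0\le\gamma^\varepsilon(\lambda\pi,X)\le c(\lambda)\,\gamma^\varepsilon(\pi,X).$$

Thus $\liminf\gamma^\varepsilon(\pi,X)$ is at least the coefficient of $dt$ in (A.4). Apply Fatou's lemma to (A.5) on intervals with rational endpoints, allowing the left endpoint $0-$. This proves (A.4). ∎

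### Part V: The Remaining Assertions

**Assertion (iv).** By Part III, Lemma A.1 applies to $V$ with $\delta'=\delta$. The product rule gives (2.9), because

$$S\cdot v-\theta\cdot v+\ell(\theta)=f(v)+\ell(\theta-\beta v).$$

Where all $v_i\le N$, we have $\hat\theta=\beta v$. There, (A.4) with $\lambda=(1,\dots,1)$ gives $dK^{\hat\theta}\le0$.

Elsewhere, consider the left side of the last display with $\theta=\hat\theta$. A coordinate with $v_i>N$ contributes at most $S_iN-\frac12\beta_iN^2\le-\bar\delta$, and any other coordinate contributes at most $h_j$. Hence

$$dK^{\hat\theta}\le-\delta Y\,dt\qquad\text{where }\max_iv_i>N.\tag{A.8}$$

Thus $M^{\hat\theta}$ is a nonnegative local supermartingale, and so a supermartingale.

**Assertion (ii).** We may assume $\delta'>0$. For $a>0$ we have $\Gamma_{w+a}\ge\Gamma_w$, so Lemma A.1 applies to $w+a$ with the rate $\delta'$. Given $u$, the preceding argument provides a bounded distortion $\hat\theta$ such that, with $\widetilde D_t=e^{(\delta-\delta')t}D^{\hat\theta}_t$,

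$$\mathbb E\Big[\widetilde D_T\,(w(X_T)+a)+\int_{[0,T]}\widetilde D\,d|C|\Big]\le w(x)+a.$$

In particular, $\mathbb E[D_T^{\hat\theta}]\to0$ as $T\to\infty$. By (2.6), $w\ge|\cdot|$, so $V\le w+|\mu|/\delta$. Inequality (A.1) now gives

$$U(u)\le w(x)+a+\frac{|\mu|}{\delta}\,\mathbb E[D_T^{\hat\theta}].$$

Let $T\to\infty$ and then $a\downarrow0$.

**Equation (2.3) and existence.** Let $Y=V(X)$. The process

$$\widetilde M_t^\theta=e^{-\delta t}\Lambda_t^\theta Y_t+\int_{[0,t]}e^{-\delta s}\Lambda_s^\theta\big(d|C_s|+\ell(\theta_s)Y_s\,ds\big)$$

is the sum of $V(x)$, a local martingale, and $\int e^{-\delta s}\Lambda^\theta dK^\theta$. Taking $\theta=\hat\theta$ shows that the infimum in (2.3) is at most $V(x)$ for every $u$. It also shows that equality forces $K^{\hat\theta}\equiv0$.

Conversely, suppose $K^{\hat\theta}\equiv0$. By (A.8), $v_i\le N$ a.e. for all $i$. Therefore

$$\hat\theta=\beta v,\qquad dA=Y(f(v)-\delta)\,dt.\tag{A.9}$$

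Every $K^\theta$ is then nondecreasing. Since $v$ and $\theta$ are bounded, $M^\theta$ and $\widetilde M^\theta$ are true submartingales. Moreover, $\mathbb E^{\mathbb Q^\theta}[Y_T]=O(T)$ as $T\to\infty$. Hence the infimum in (2.3) equals $V(x)$.

A maximizer of $U$ satisfies $\mathbb E[M_T^{\hat\theta}]\ge V(x)$ for all $T$, by (A.1). It therefore has $K^{\hat\theta}\equiv0$. This completes the proof of (i), and shows that every optimal strategy satisfies (A.9).

**Assertion (v).** Compare (A.9) with (A.4). Since $A$ is nondecreasing, (a) holds. Taking $\lambda=(1,\dots,1)$ gives (b). The remaining values of $\lambda$ give, a.e. before $\tau$,

$$f(\lambda v)-\delta\le c(\lambda)\,(f(v)-\delta).$$

For $\lambda=(t,\dots,t)$ with $t<1$, this reduces to $t\,S\cdot v\le(1+t)\delta$, and we let $t\uparrow1$. We may also choose $\lambda$ so that $\lambda v=v\wedge\nu$. Thus $v$ lies in the compact subset of $[0,N]^n$ defined by

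$$f(v)\ge\delta,\qquad S\cdot v\le2\delta,\qquad f(v\wedge\nu)-\delta\le\frac{\bar\rho}{\underline\rho}\,(f(v)-\delta).$$

On this set,

$$\delta-\ell(\beta v)=(f(v)-\delta)+(2\delta-S\cdot v)\ge0.$$

Suppose equality holds at some point of the set. Then $f(v\wedge\nu)\le\delta=f(v)$, which forces $v\le\nu$. Also $S\cdot v=2\delta=\sum_i\beta_iv_i^2$, that is,

$$\sum_i\beta_iv_i(\nu_i-v_i)=0.$$

Each $v_i$ is therefore either $0$ or $\nu_i$, and so $\delta=f(v)\in\mathcal S$.

If $\delta\notin\mathcal S$, the continuous function $\delta-\ell(\beta v)$ is thus positive on the compact set, and is bounded below there by some $r_0>0$. This proves (c). ∎
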